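# Eventual quadratic convergence at polynomial cost per step for critical stochastic algebraic Riccati equations and all solvable semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method and the doubling iteration for stochastic algebraic Riccati equations are known to converge quadratically when their limit is stabilizing. In the critical case Newton's method can need $2^{n-1}$ steps for each correct bit, where $n$ is the order of the equation.

We consider any stabilizable equation, in discrete or continuous time, whose Riccati inequality has a solution with positive definite control weight. We show that its maximal solution can be computed by an iteration that needs no initial guess, converges R-quadratically, and uses polynomially many arithmetic operations per step. The same holds for every feasible linear matrix inequality and every semidefinite program that attains its optimum, without Slater's condition, strict complementarity or nondegeneracy. The reason is that every feasible linear matrix inequality has a staircase form which is a simple root of a cubic system of polynomial size.

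The result is asymptotic and assumes exact data. The number of steps before the quadratic phase depends on the data and is not shown to be polynomial.

## 1 Introduction

Linear-quadratic control of a system driven by $r-1$ multiplicative noises leads to the stochastic discrete-time algebraic Riccati equation (SDARE)

$$
X=\sum_{i=0}^{r-1}A_i^TXA_i+Q-\Big(\sum_{i=0}^{r-1}A_i^TXB_i+L\Big)\Big(\sum_{i=0}^{r-1}B_i^TXB_i+R\Big)^{-1}\Big(\sum_{i=0}^{r-1}A_i^TXB_i+L\Big)^T,
\tag{1.1}
$$

or to the stochastic continuous-time algebraic Riccati equation (SCARE)

$$
\begin{aligned}
0={}&A_0^TX+XA_0+\sum_{i=1}^{r-1}A_i^TXA_i+Q\\
&-\Big(XB_0+\sum_{i=1}^{r-1}A_i^TXB_i+L\Big)\Big(\sum_{i=1}^{r-1}B_i^TXB_i+R\Big)^{-1}\Big(XB_0+\sum_{i=1}^{r-1}A_i^TXB_i+L\Big)^T.
\end{aligned}
\tag{1.2}
$$

For $r=1$ these are the classical deterministic equations. Their general theory is given in [7, 8, 9].

Guo and Liang [12] showed that (1.1) and (1.2) carry the Toeplitz and symplectic structures of the deterministic equations. For semidefinite weights with $R\succ0$, and under stabilizability and detectability, they obtained an R-quadratically convergent doubling iteration. Its $k$th step uses matrices of order $r^{2^k}n$, and they left the design of efficient algorithms open. Practical methods were proposed later in [13, 15]. Newton's method [8] has steps of polynomial cost, and it converges quadratically when its limit is stabilizing.

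This leaves the *critical case*, in which the maximal solution is not stabilizing. It occurs when detectability fails, and at the optimal attenuation level in $H_\infty$ problems. Even for deterministic equations, the Newton and doubling iterations then generally converge only linearly [6, 11], although one can still fall back on an eigenvalue problem of order $2n$. For stochastic equations the solution can be a root of exponential multiplicity (Section 3.2).

General techniques do not close this gap. The maximal solution solves a semidefinite program (SDP) [1], but the superlinear convergence theorems for interior-point methods assume strict complementarity [2, 21, 23]. Without regularity, error bounds for a linear matrix inequality (LMI) are only of Hölder type, with exponents that can be exponentially small [3, 25, 26]. Deflation restores quadratic convergence at a multiple root, but it doubles the number of unknowns at each stage [20], or has a cost governed by the multiplicity [19]. Kolmogorov, Naldi and Zapata [18] turn a degenerate LMI into a polynomial system with an isolated real solution. Quadratic convergence calls for a simple one.

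The key is to compute more than the solution. We attach to every feasible LMI a staircase form of its coefficient matrices. We prove that this form has no nontrivial first-order deformation, and that it can be read off from two Cholesky factorizations along a regularized central path. The Gauss–Newton iteration then computes it quadratically. An error of at most $\varepsilon$ in the solution is reached in

$$
c+\operatorname{poly}(\text{dimensions})\cdot\log\log(1/\varepsilon)
\tag{1.3}
$$

arithmetic operations, where only the additive constant $c$ depends on the data. This holds for all feasible LMIs (Theorem 2.3), for all SDPs that attain their optimum (Theorem 2.4), and for the maximal solution of (1.1) or (1.2) under the standard conditions for its existence (Theorem 3.1). To our knowledge, no bound of the form (1.3) was known for any of these three classes.

Removing a singularity by imposing its structure is an idea of Kahan [16], developed with the Gauss–Newton method by Zeng [28]. Reading a zero pattern from an interior point goes back to finite termination in linear programming [27]. The rigidity statement was suggested by an analogy with optimal destabilizing flags [17].

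The rest of this section fixes notations and tools. Section 2 treats LMIs and SDPs, Section 3 treats SDAREs and SCAREs, and Section 4 states what remains open.

### 1.1 Notations

$\mathbb S^N$ is the space of real symmetric matrices of order $N$, with $\langle S,S'\rangle=\operatorname{tr}(SS')$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $e_p$ is the $p$th unit vector. For positive scalars or positive definite matrices, $Y_t\asymp Y'_t$ means that $\beta^{-1}Y'_t\preceq Y_t\preceq\beta Y'_t$ for some constant $\beta$ and all small $t>0$. Such constants may depend on the data.

An *operation* is an exact addition, subtraction, multiplication, division or comparison of real numbers. The symbol $\operatorname{poly}$ denotes a polynomial in the dimensions of the problem, with absolute coefficients.

**Definition 1.1.** An iteration *computes $y_\star$ quadratically at polynomial cost* if the following hold.

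1. Each step takes at most $\operatorname{poly}$ operations, and at most $\operatorname{poly}$ numbers are stored.
2. There is an $s_0$, depending on the data, such that for all $s\ge0$ the output of step $s_0+s$ is within $2^{-2^s}$ of $y_\star$.
3. For rational data, the iteration can be run with rounding so that the error $2^{-p}$ is reached in $c+\operatorname{poly}\cdot\, p\log^2p$ bit operations, where $c$ depends on the data but not on $p$.

Items 1 and 2 give (1.3).

### 1.2 Three standard tools

*Semialgebraic functions* [5]. A bounded semialgebraic function on $(0,1]$ has a limit at $0$. A positive semialgebraic function $h$ on $(0,1]$ satisfies $h(t)\asymp t^w$ for some rational $w$.

*Damped Newton steps* [22, Section 4.1]. Let $f(x)=-\log\det Z(x)$, where $Z$ is an injective affine map and $\{x:Z(x)\succ0\}$ is nonempty and bounded. The Newton decrement $\lambda\geq0$ is given by $\lambda^2=\nabla f^T(\nabla^2f)^{-1}\nabla f$. If $\lambda\le1/2$, then $f(x)-\min f\le1/4$.

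The Newton step with step size $1/(1+\lambda)$ stays in the domain and decreases $f$ by at least $\lambda-\log(1+\lambda)\ge\lambda^2/(2+2\lambda)$. We use the smaller step size $1/(2+\lambda^2)$, which needs no square root. By convexity, it decreases $f$ by at least $1/18$ when $\lambda>1/2$.

*Cholesky factorization with complete pivoting* [10]. A matrix $Y\succ0$ is factored as $Y=G\operatorname{diag}(d_1,\dots,d_N)G^T$ with $d_1\ge\dots\ge d_N>0$. Here $G$ is a row permutation of a unit lower triangular matrix with entries in $[-1,1]$. In particular, $G$ lies in a fixed compact set of nonsingular matrices.

## 2 LMI

Consider the LMI

$$
K(y)=K_0+y_1K_1+\dots+y_{M-1}K_{M-1}\succeq0,\qquad K_p\in\mathbb S^{N-1}.
\tag{2.1}
$$

In Sections 2.1 and 2.2 we assume:

- **(L1)** $K_1,\dots,K_{M-1}$ are linearly independent;
- **(L2)** (2.1) has a solution.

Condition (L1) can always be arranged by deleting variables. For $x=(\tau,y)\in\mathbb R^M$ define the homogeneous form

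$$
\mathscr K(x)=\operatorname{diag}\Big(\tau,\ \tau K_0+\sum_p y_pK_p\Big)\in\mathbb S^N .
$$

The map $\mathscr K$ is injective, so $M\le N^2$. If $\mathscr K(\tau,y)\succeq0$ and $\tau>0$, then $y/\tau$ solves (2.1).

### 2.1 Central points and graded structure

For $0<t\le1$ put

$$
\begin{aligned}
\Omega_t&=\{x:\ \mathscr K(x)+t^2I\succeq0,\ \operatorname{tr}\mathscr K(x)\le1\},\\
f_t(x)&=-\log\det(\mathscr K(x)+t^2I)-\log(1-\operatorname{tr}\mathscr K(x)).
\end{aligned}
$$

The sets $\Omega_t$ are compact and convex, increase with $t$, and contain $0$ in their interiors. An interior point is called *central for $t$* if the Newton decrement of $f_t$ there is at most $1/2$.

**Lemma 2.1.**

1. If $x$ is central for $t$, then every $x'\in\Omega_t$ satisfies
$$\mathscr K(x')+t^2I\preceq3(N+1)\,(\mathscr K(x)+t^2I).$$
2. The point $0$ is central for $t=1$. From a central point for $t$, one for $t/2$ is obtained in $O(N)$ damped Newton steps.

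*Proof.* Let $Z(x)=\operatorname{diag}(\mathscr K(x)+t^2I,\,1-\operatorname{tr}\mathscr K(x))$ and $\Xi=Z(x)^{-1/2}Z(x')Z(x)^{-1/2}\succeq0$. The norm of $x'-x$ defined by $\nabla^2f_t(x)$ equals $\|\Xi-I\|$. Hence

$$
\operatorname{tr}\Xi-(N+1)=-\nabla f_t(x)^T(x'-x)\le\tfrac12\|\Xi-I\|\le\tfrac12(\operatorname{tr}\Xi+N+1).
$$

Thus $\operatorname{tr}\Xi\le3(N+1)$, which proves item 1.

For item 2, note that $\nabla f_1(0)=0$. If $x$ is central for $t$, then $x/4$ is interior to $\Omega_{t/2}$, and

$$
f_{t/2}(x/4)\le f_t(x)+(N+1)\log4,\qquad \min f_{t/2}\ge\min f_t\ge f_t(x)-\tfrac14 .
$$

Start at $x/4$. Each damped step taken from a noncentral point gains at least $1/18$, so $O(N)$ steps suffice. ∎

To a central point $x$ for $t$ we attach the positive definite matrices $Y_t\in\mathbb S^N$ and $H_t\in\mathbb S^M$ given by

$$
Y_t=\mathscr K(x)+t^2I,\qquad z^TH_tz=\big\|Y_t^{-1/2}\mathscr K(z)Y_t^{-1/2}\big\|^2 .
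\tag{2.2}
$$

Their behavior as $t\to0$ is described by two lists of exponents.

**Definition 2.1.** Let $w_1\le\dots\le w_N$ and $c_1\le\dots\le c_M$ be real numbers.

1. Put $W=\operatorname{diag}(w_i)$ and $C=\operatorname{diag}(c_p)$. Let $P_a$ be the orthogonal projector onto $\ker(W-aI)$, which may be zero.
2. The *part of degree $a$* of $S\in\mathbb S^N$ is obtained by keeping the entries with $w_i+w_j=a$ and setting the others to zero. The largest $a$ with a nonzero part is $\deg S$, and $\deg0=-\infty$.
3. A tuple $(S_1,\dots,S_M)$ is a *staircase* if $\deg S_p\le c_p$ for all $p$.

**Theorem 2.1 (Graded structure of an LMI).** There are exponents $0\le w_1\le\dots\le w_N\le1$ and $0\le c_1\le\dots\le c_M$, an orthonormal basis of $\mathbb R^N$, and a basis of $\mathbb R^M$ in which the following hold for $S_p=\mathscr K(e_p)$.

1. $(S_1,\dots,S_M)$ is a staircase. The parts $\bar S_p$ of degree $c_p$ of the matrices $S_p$ are linearly independent.
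2. For any choice of central points, $Y_t\asymp t^{2W}$ and $H_t^{-1}\asymp t^{2C}$.
3. With $\bar{\mathcal S}=\operatorname{span}\{\bar S_1,\dots,\bar S_M\}$, the set
$$
\bar\Omega=\{S\in\bar{\mathcal S}:\ S+P_1\succ0,\ \langle P_0,S\rangle<1\}
$$
is nonempty and bounded.

*Proof.* We first construct $W$. Define

$$
h_t(u)=\max_{x\in\Omega_t}\big(u^T(\mathscr K(x)+t^2I)u\big)^{1/2}.
$$

This is a norm in $u$ and is semialgebraic in $t$, with $t\|u\|\le h_t(u)\le\sqrt{N+1}\,\|u\|$. So for each $u\ne0$ we have $h_t(u)\asymp t^{\omega(u)}$ with a rational $\omega(u)\in[0,1]$.

By the triangle inequality, the sets $\{0\}\cup\{u:\omega(u)\ge a\}$ are nested subspaces. Choose an orthonormal basis in which each of them is spanned by the last few basis vectors, and put $w_i=\omega(e_i)$. Then $\omega(u)=a$ for every eigenvector $u$ of $W$ with eigenvalue $a$. A positive semidefinite matrix with bounded diagonal is bounded. Therefore, for some $\beta$ and all small $t$,

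$$
0\preceq t^{-W}(\mathscr K(x)+t^2I)\,t^{-W}\preceq\beta I\qquad(x\in\Omega_t).
\tag{2.3}
$$

Next we prove $Y_t\asymp t^{2W}$. Let $x_t^\circ$ be the minimizer of $f_t$, and let $Y_t^\circ=\mathscr K(x_t^\circ)+t^2I$. The matrix $t^{-W}Y_t^\circ t^{-W}$ is semialgebraic in $t$ and bounded, so it has a limit $\widehat Y\succeq0$ as $t\to0$. Lemma 2.1 gives $3(N+1)\,u^TY_t^\circ u\ge h_t(u)^2$. Hence

$$
u^T\widehat Yu>0\quad\text{for every eigenvector }u\text{ of }W.
\tag{2.4}
$$

Since $x_{t/2}^\circ\in\Omega_t$, the same lemma gives $Y_{t/2}^\circ\preceq3(N+1)Y_t^\circ$. Passing to the limit yields

$$
2^{-W}\widehat Y\,2^{-W}\preceq3(N+1)\widehat Y .
$$

Thus $\ker\widehat Y$ is invariant under $2^{-W}$. If it were nonzero, it would contain an eigenvector of $W$, contrary to (2.4). So $\widehat Y\succ0$ and $Y_t^\circ\asymp t^{2W}$. By Lemma 2.1, $Y_t\asymp Y_t^\circ$ for every other choice of central points.

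For item 1, choose a basis $S_1,\dots,S_M$ of the range of $\mathscr K$ adapted to its nested subspaces $\{\deg S\le a\}$, and put $c_p=\deg S_p$. Then

$$
\deg\sum_px_pS_p=\max\{c_p:x_p\ne0\},
\tag{2.5}
$$

which implies that the $\bar S_p$ are linearly independent. Define the injective map $\bar{\mathscr K}(\xi)=\sum_p\xi_p\bar S_p$. As $t\to0$,

$$
t^{-W}\mathscr K(t^C\xi)\,t^{-W}\to\bar{\mathscr K}(\xi),\qquad
t^2t^{-2W}\to P_1,\qquad
\operatorname{tr}\mathscr K(t^C\xi)\to\langle P_0,\bar{\mathscr K}(\xi)\rangle .
\tag{2.6}
$$

Since $\bar{\mathscr K}$ is injective, we have, uniformly in $z\neq0$,

$$
z^TH_tz\asymp\|t^{-W}\mathscr K(z)t^{-W}\|^2\asymp\|t^{-C}z\|^2 .
\tag{2.7}
$$

This completes item 2.

Finally consider item 3. By (2.3) and (2.7), the vectors $t^{-C}x_t^\circ$ are bounded. Any limit point $\xi$ satisfies $\bar{\mathscr K}(\xi)+P_1=\widehat Y\succ0$ and $\langle P_0,\bar{\mathscr K}(\xi)\rangle\le1$. Hence $\frac12\bar{\mathscr K}(\xi)\in\bar\Omega$.

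Conversely, if $\bar{\mathscr K}(\xi)\in\bar\Omega$, then (2.6) shows that $t^C\xi\in\Omega_t$ for small $t$. Now (2.3) gives $0\prec\bar{\mathscr K}(\xi)+P_1\preceq\beta I$. So $\bar\Omega$ is bounded. ∎

### 2.2 Staircase structure and Gauss–Newton iteration

Call $Z\in\mathbb R^{N\times N}$ *upper* if $Z_{ij}=0$ whenever $w_i>w_j$, and *strictly lower* if $Z_{ij}=0$ whenever $w_i\le w_j$. For $M\times M$ matrices use the same terms with the $c_p$ in place of the $w_i$. These are block triangular shapes. If $G$ and $T$ are upper, the transformation

$$
(S_p)_p\longmapsto\Big(G\Big(\sum_qT_{qp}S_q\Big)G^T\Big)_p
\tag{2.8}
$$

maps staircases to staircases. The next theorem says that, to first order, no other transformation keeps the tuple of Theorem 2.1 in staircase form.

**Theorem 2.2 (Rigidity of the staircase).** Let $S_1,\dots,S_M$ be as in Theorem 2.1. Suppose that $Z\in\mathbb R^{N\times N}$ and $\Theta\in\mathbb R^{M\times M}$ satisfy

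$$
\deg\Big(ZS_p+S_pZ^T+\sum_q\Theta_{qp}S_q\Big)\le c_p,\qquad p=1,\dots,M.
\tag{2.9}
$$

Then $Z$ and $\Theta$ are upper.

*Proof.* Condition (2.9) is linear and holds for all upper pairs. After subtracting the upper parts, we may assume that $Z$ and $\Theta$ are strictly lower. We must show that both vanish.

Suppose $Z\ne0$. Let $\delta=\max\{w_i-w_j:Z_{ij}\ne0\}>0$. Let $E$ be obtained from $Z$ by keeping only the entries with $w_i-w_j=\delta$. The matrix $ZS_p+S_pZ^T$ has degree at most $c_p+\delta$, and its part of that degree is $E\bar S_p+\bar S_pE^T$. By (2.9), both statements also hold for $-\sum_q\Theta_{qp}S_q$. By (2.5), this part is a linear combination of the $\bar S_q$. Therefore $\bar{\mathcal S}$ is invariant under

$$
\mathscr E:S\mapsto ES+SE^T .
$$

The matrix $E$ is nilpotent. Since all $w_i$ lie in $[0,1]$, we also have $P_0E=0$ and $EP_1=0$. Let $\nu\ge1$ be the largest integer with $E^\nu\ne0$, and take $S\in\bar\Omega$. Only the middle term survives in the binomial expansion of $\mathscr E^{2\nu}$, so

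$$
\Delta:=\binom{2\nu}{\nu}^{-1}\mathscr E^{2\nu}(S)=E^\nu S(E^\nu)^T=E^\nu(S+P_1)(E^\nu)^T .
$$

Thus $\Delta\in\bar{\mathcal S}$, $\Delta\succeq0$, $\Delta\ne0$ and $\langle P_0,\Delta\rangle=0$. The ray $S+\alpha\Delta$, $\alpha\ge0$, then lies in $\bar\Omega$. This contradicts the boundedness of $\bar\Omega$.

Hence $Z=0$. Now (2.9) and (2.5) give $\Theta=0$. ∎

So the staircase form is a simple root of the equations that express it, however degenerate the LMI may be. The following algorithm finds these equations and solves them. It works in the original coordinates and does not know the exponents. Write $\epsilon_s=2^{-2^s}$.

**Algorithm 2.1.** For $k=1,2,\dots$ perform the following *round*.

1. Compute a central point $x$ for $t=2^{-k}$ by Lemma 2.1. Compute the pivoted Cholesky factorizations
$$
Y_t=G\operatorname{diag}(d_i)G^T,\qquad H_t^{-1}=T\operatorname{diag}(g_p)T^T.
$$

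2. Let the vector $\zeta$ of unknowns consist of the entries $Z_{ij}$ with $kd_i<d_j$ and the entries $\Theta_{qp}$ with $kg_q<g_p$. All other entries of $Z$ and $\Theta$ are zero. Let $\Psi(\zeta)$ be the vector of the polynomials
$$
\Big[(I+Z)G^{-1}\,\mathscr K\big(T(I+\Theta)e_p\big)\,G^{-T}(I+Z)^T\Big]_{ij},
\qquad i\le j,\quad kd_id_j<g_p .
$$

3. Obtain $\xi$ from $T^{-1}x$ by setting to zero the entries with $kg_p<1$. Define the rational function $y(\zeta)$ by
$$
T(I+\Theta)\xi=\tau(\zeta)\,\big(1,\,y(\zeta)\big).
$$

4. Set $\zeta_0=0$. For $s=0,1,\dots$ take the Gauss–Newton step
$$
\zeta_{s+1}=\zeta_s-(J^TJ)^{-1}J^T\Psi(\zeta_s),\qquad J=\Psi'(\zeta_s).
$$
The result may be rounded with an error of norm at most $2^{-k}\epsilon_{s+1}$. Put $y_s=y(\zeta_s)$ and $y_{s+1}=y(\zeta_{s+1})$. If all these quantities are defined and
$$
\|\zeta_{s+1}\|\le1,\qquad \|y_{s+1}-y_s\|\le\epsilon_s,\qquad K(y_s)\succeq-\epsilon_sI,
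\tag{2.10}
$$
output $y_s$ and continue. Otherwise abandon the round.

A *step* is one pass through the loop in item 4, together with items 1–3 when $s=0$. If there are no unknowns, the Gauss–Newton update is void.

**Theorem 2.3 (Convergence of the staircase iteration for LMIs).** Under (L1) and (L2), Algorithm 2.1 computes a solution of (2.1) quadratically at polynomial cost.

*Proof.* The main task is to show that some round is never abandoned. Suppose that all rounds are abandoned, and mark the objects of round $k$ by a subscript $k$.

We express them in the bases of Theorem 2.1. This multiplies $G_k$ and $T_k$ on the left by fixed nonsingular matrices, and it changes neither $\Psi_k$ nor the pivots. So $G_k$ and $T_k$ still lie in compact sets of nonsingular matrices.

*The pattern is eventually correct.* By Theorem 2.1 and the min-max principle, $d_i\asymp t^{2w_i}$ and $g_p\asymp t^{2c_p}$. As $k\to\infty$, we have $kt^\delta\to0$ for every $\delta>0$. Hence for large $k$,

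$$
\begin{aligned}
kd_i<d_j&\iff w_i>w_j, &\qquad kg_q<g_p&\iff c_q>c_p,\\
kd_id_j<g_p&\iff w_i+w_j>c_p, & kg_p<1&\iff c_p>0 .
\end{aligned}
$$

Thus $\zeta$ ranges over the strictly lower pairs $(Z,\Theta)$, and $\Psi_k(\zeta)=0$ says that the tuple of matrices in item 2 is a staircase.

*There is a root near the starting point.* The matrix $t^{-W}G_k\operatorname{diag}(d_j)^{1/2}$ is bounded, so $(G_k)_{ij}=O(t^{w_i-w_j})$. Likewise $(T_k)_{qp}=O(t^{c_q-c_p})$. Pass to a subsequence along which

$$
G_k\to G_\infty,\qquad T_k\to T_\infty,\qquad x_k\to x_\infty .
$$

Then $G_\infty$ and $T_\infty$ are nonsingular and upper. For large $k$, block Gaussian elimination gives strictly lower matrices $Z_k^*\to0$ and $\Theta_k^*\to0$ such that $(I+Z_k^*)G_k^{-1}$ and $T_k(I+\Theta_k^*)$ are upper. By (2.8), the corresponding vector $\zeta_k^*$ satisfies

$$
\Psi_k(\zeta_k^*)=0,\qquad\zeta_k^*\to0 .
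$$

*The root is uniformly simple.* The cubic maps $\Psi_k$ converge coefficientwise to the map $\Psi_\infty$ built from $G_\infty$ and $T_\infty$. Let $(Z,\Theta)\in\ker\Psi_\infty'(0)$. The corresponding first-order variation of the tuple is a staircase. Apply (2.8) to it with the upper matrices $G_\infty$ and $T_\infty^{-1}$. The result is condition (2.9) for the pair

$$
G_\infty ZG_\infty^{-1},\qquad T_\infty\Theta T_\infty^{-1}.
$$

By Theorem 2.2 both matrices are upper, and hence so are $Z$ and $\Theta$. Since these are also strictly lower, they vanish.

So $\Psi_\infty'(0)$ is injective. There is therefore a ball $\mathcal B$ about $0$ on which, for all large $k$, the matrix $(J^TJ)^{-1}J^T$ exists and is uniformly bounded. The second derivatives of $\Psi_k$ are also uniformly bounded there. An unrounded step $\zeta\mapsto\zeta^+$ from $\mathcal B$ satisfies

$$
\zeta^+-\zeta_k^*=(J^TJ)^{-1}J^T\big(\Psi_k(\zeta_k^*)-\Psi_k(\zeta)-J(\zeta_k^*-\zeta)\big).
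$$

Hence $\|\zeta^+-\zeta_k^*\|\le\gamma\|\zeta-\zeta_k^*\|^2$, with $\gamma$ independent of $k$.

Put $\theta_k=2\max\{\|\zeta_k^*\|,2^{-k}\}$, so that $\theta_k\to0$. Take $k$ so large that $\gamma\theta_k\le1/2$ and $\mathcal B$ has radius at least $\theta_k$. Since $\gamma\theta_k^2\epsilon_s^2+2^{-k}\epsilon_{s+1}\le\theta_k\epsilon_{s+1}$, induction gives

$$
\|\zeta_s-\zeta_k^*\|\le\theta_k\epsilon_s\qquad(s\ge0).
\tag{2.11}
$$

*The root yields a solution.* We have $\mathscr K(x_\infty)=\lim Y_t$. By Theorem 2.1, for some $\beta>0$,

$$
\beta^{-1}P_0\preceq\mathscr K(x_\infty)\preceq\beta P_0 .
\tag{2.12}
$$

By (2.5), $x_\infty$ lies in $\mathcal V=\operatorname{span}\{e_p:c_p=0\}$. Upper matrices preserve $\mathcal V$. Therefore $\xi_k\to T_\infty^{-1}x_\infty$, and the vectors $x_k^*=T_k(I+\Theta_k^*)\xi_k$ lie in $\mathcal V$ and tend to $x_\infty$. So $\mathscr K(x_k^*)=P_0\mathscr K(x_k^*)P_0$, and (2.12) shows that this matrix is positive semidefinite for large $k$.

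Now return to the original coordinates, and let $y$ solve (2.1). A fixed positive multiple of $(1,y)$ lies in every $\Omega_t$. By Lemma 2.1, $\mathscr K(x_\infty)$ dominates a positive multiple of $\mathscr K(1,y)$. So the coordinate $\tau$ of $x_\infty$ is positive.

It follows that, for large $k$, the function $y(\zeta)$ is Lipschitz on a fixed neighborhood of $0$ with a constant independent of $k$, and $y(\zeta_k^*)$ solves (2.1). Since $\theta_k\to0$, estimate (2.11) implies all the tests (2.10), for every $s$, once $k$ is large. That round is never abandoned, which is a contradiction.

*Rate and cost.* Consider the first round that is never abandoned. Only finitely many steps precede it. By (2.10), its outputs converge to a solution $y_\star$ of (2.1), and

$$
\|y_{s+1}-y_\star\|\le\sum_{j\ge s+1}\epsilon_j\le2\epsilon_{s+1}\le\epsilon_s .
$$

There are at most $N^2+M^2$ unknowns and at most $N^2M$ equations. With Lemma 2.1, this bounds the work and storage of every step by a polynomial in $N$.

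For rational data, the coefficients of $\Psi$ and of $y(\zeta)$ in the last round are fixed rational numbers. The vectors $\zeta_s$ are bounded, and $\zeta_{s+1}$ may be rounded to $2^{s+1}+O(k+\log N)$ bits. Step $s$ thus consists of exact linear algebra of polynomial order on numbers with $O(b)$ bits, where $b=2^s+c$ and $c$ does not depend on $s$. With fraction-free elimination and fast multiplication, it takes $\operatorname{poly}\cdot\,b\log^2b$ bit operations. Summing over $s\le\log_2p+2$ proves item 3 of Definition 1.1. ∎

### 2.3 Semidefinite programs

Consider the SDP

$$
v_\star=\sup\{b^Ty:\ K(y)\succeq0\},
\tag{2.13}
$$

where $K(y)$ has order $\ell$. Its ordinary dual may have a gap or fail to attain its value. We therefore use Ramana's exact dual [24], in the form given by Pataki [4].

The variables are $U_j\in\mathbb S^\ell$, $V_j\in\mathbb R^{\ell\times\ell}$ and $\beta_j\in\mathbb R$, for $1\le j\le\ell+1$. With $U_0=0$ and $D_j=U_j+V_j+V_j^T$, the dual is

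$$
\begin{aligned}
\text{minimize}\quad&\langle K_0,D_{\ell+1}\rangle\\
\text{subject to}\quad&\langle K_p,D_j\rangle=0\quad(p\ge0,\ j\le\ell),\qquad
\langle K_p,D_{\ell+1}\rangle=-b_p\quad(p\ge1),\\
&U_j\succeq0,\qquad
\begin{bmatrix}U_{j-1}&V_j\\V_j^T&\beta_jI\end{bmatrix}\succeq0\quad(1\le j\le\ell+1).
\end{aligned}
\tag{2.14}
$$

Ramana's theorem states that if $v_\star$ is finite, then (2.14) attains its minimum, and this minimum equals $v_\star$.

**Theorem 2.4 (Convergence of the staircase iteration for SDPs).**

1. If (2.13) attains its optimum, then an optimal solution can be computed quadratically at polynomial cost.
2. If $v_\star$ is finite, then $v_\star$ can be computed quadratically at polynomial cost, whether or not it is attained.

*Proof.* For item 1, combine $K(y)\succeq0$, the constraints of (2.14), and the equation $b^Ty=\langle K_0,D_{\ell+1}\rangle$. By Ramana's theorem this system is feasible, and the $y$-components of its solutions are exactly the optimal solutions of (2.13).

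Eliminate the linear equations and delete redundant variables. What remains is an LMI of order $O(\ell^2)$ satisfying (L1) and (L2), to which Theorem 2.3 applies. The vector $y$ is a fixed affine function of the remaining variables, so passing to $y$ changes only $s_0$ and $c$.

For item 2, apply item 1 to (2.14), which attains its optimum. ∎

## 3 SDARE and SCARE

Consider (1.1) or (1.2) with $A_i\in\mathbb R^{n\times n}$, $B_i,L\in\mathbb R^{n\times m}$, $Q\in\mathbb S^n$ and $R\in\mathbb S^m$. The weights may be indefinite.

### 3.1 Standard form and maximal solution

For the SDARE put

$$
\mathcal M(X)=\begin{bmatrix}Q-X&L\\L^T&R\end{bmatrix}
+\sum_{i=0}^{r-1}\begin{bmatrix}A_i&B_i\end{bmatrix}^TX\begin{bmatrix}A_i&B_i\end{bmatrix},
$$

and for the SCARE put

$$
\mathcal M(X)=\begin{bmatrix}Q+A_0^TX+XA_0&L+XB_0\\L^T+B_0^TX&R\end{bmatrix}
+\sum_{i=1}^{r-1}\begin{bmatrix}A_i&B_i\end{bmatrix}^TX\begin{bmatrix}A_i&B_i\end{bmatrix}.
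$$

The trailing $m\times m$ block $R(X)$ is the control weight, and it is nondecreasing in $X$. Each equation says that the Schur complement of $R(X)$ in $\mathcal M(X)$ vanishes.

For a feedback $F\in\mathbb R^{m\times n}$ write

$$
\mathcal M_F(X)=\begin{bmatrix}I\\F\end{bmatrix}^T\mathcal M(X)\begin{bmatrix}I\\F\end{bmatrix}=\mathcal M_F(0)+\mathscr L_F(X).
$$

Here $\mathscr L_F$ is the Lyapunov operator of the closed loop. By the stochastic Lyapunov theorem [7], $F$ is mean-square stabilizing if and only if $\mathscr L_F(D)\prec0$ for some $D\succeq0$. In that case $-\mathscr L_F^{-1}$ exists and preserves positive semidefiniteness.

We assume:

- **(S1)** there is a mean-square stabilizing feedback;
- **(S2)** there is an $\widehat X\in\mathbb S^n$ with $\mathcal M(\widehat X)\succeq0$ and $R(\widehat X)\succ0$.

Neither object needs to be known. Condition (S2) is necessary for the existence of a solution with $R(X)\succ0$. For the weights considered in [12], it holds with $\widehat X=0$.

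The next lemma is classical [1, 7, 8, 9]. We include its short proof.

**Lemma 3.1.** Under (S1) and (S2), the equation has a symmetric solution $X_+$ with $R(X_+)\succ0$, such that $X_+\succeq X$ whenever $\mathcal M(X)\succeq0$. In particular, $X_+$ is the unique optimal solution of

$$
\max\{\operatorname{tr}X:\ \mathcal M(X)\succeq0\}.
\tag{3.1}
$$

*Proof.* Fix $\eta\in(0,1]$ and a stabilizing $F_0$. Given a stabilizing $F_j$, let $X_j$ solve $\mathcal M_{F_j}(X_j)=-\eta I$. Whenever $\mathcal M(X)\succeq0$, we have $\mathscr L_{F_j}(X_j-X)\preceq-\eta I$, and so $X_j\succeq X$. In particular $R(X_j)\succeq R(\widehat X)\succ0$.

Completing the square gives a feedback $F_{j+1}$ that minimizes $\mathcal M_F(X_j)$ in the semidefinite order. Then $\mathcal M_{F_{j+1}}(X_j)\preceq-\eta I$, so $\mathscr L_{F_{j+1}}(X_j-\widehat X)\prec0$ and $F_{j+1}$ is stabilizing. Also $\mathscr L_{F_{j+1}}(X_j-X_{j+1})\preceq0$, so $X_{j+1}\preceq X_j$.

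The limit of the $X_j$ solves the equation with $Q+\eta I$ in place of $Q$, and it dominates every feasible point of (3.1). These limits are bounded for $\eta\in(0,1]$. Any limit point as $\eta\to0$ is the required $X_+$. ∎

If there is a stabilizing solution $X_\star$ with $R(X_\star)\succ0$ and feedback $F$, then $\mathscr L_F(X_\star-X_+)\preceq0$, so $X_\star=X_+$. Otherwise the equation is critical.

**Theorem 3.1 (Convergence of the staircase iteration for SDAREs and SCAREs).** Under (S1) and (S2), the maximal solution $X_+$ of (1.1) or (1.2) can be computed quadratically at polynomial cost, whether or not it is stabilizing. In particular, the iterates satisfy

$$
\limsup_{s\to\infty}\|X^{(s)}-X_+\|^{1/2^s}<1 .
$$

*Proof.* Form the coefficients of (3.1), an SDP of order $n+m$ in $n(n+1)/2$ variables, and apply Lemma 3.1 and Theorem 2.4. ∎

The order $\log\log(1/\varepsilon)$ in (1.3) cannot be improved. Take rational data for which $X_+$ has an irrational entry, which is necessarily algebraic. Each operation at most doubles the bit length of the rational numbers in use, up to an additive constant. By Liouville's inequality, the error after $s$ operations is at least $2^{-c2^s}$ for some constant $c$.

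The squared $H_\infty$ norm of a mean-square stable stochastic system is the value of an SDP, by the stochastic bounded real lemma [14]. So Theorem 2.4 also computes this quantity quadratically at polynomial cost.

### 3.2 A critical example

Take (1.2) with $r=2$, $m=n$, $B_0=R=I$ and $A_0=B_1=L=Q=0$. Let $A_1e_1=0$ and $A_1e_j=e_{j-1}$ for $j>1$. The equation is

$$
A_1^TXA_1-X^2=0 .
$$

Conditions (S1) and (S2) hold with $F=-I$ and $\widehat X=0$. The diagonal entries of the equation read $\|Xe_1\|^2=0$ and $\|Xe_j\|^2=X_{j-1,j-1}$, so $X_+=0$.

On diagonal matrices the equation becomes

$$
x_1^2=0,\qquad x_j^2=x_{j-1}\quad(2\le j\le n),
$$

whose root has multiplicity $2^n$. If $Q$ is replaced by $\eta e_1e_1^T$ with $\eta>0$, then $\operatorname{diag}(\eta^{1/2},\eta^{1/4},\dots,\eta^{2^{-n}})$ is a solution. So this regularization needs $\eta\le\varepsilon^{2^n}$ to give an error of at most $\varepsilon$.

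Newton's method started at $I$ stays diagonal. With $x_0^+=0$, its step is

$$
x_j^+=\frac{x_j^2+x_{j-1}^+}{2x_j}\ge\sqrt{x_{j-1}^+}.
$$

After $s$ steps, $x_1=2^{-s}$ and hence $x_n\ge2^{-s/2^{n-1}}$. Newton's method therefore needs at least $2^{n-1}p$ steps for $p$ correct bits. The iteration of Theorem 3.1 needs at most $s_0+\lceil\log_2p\rceil$ steps.

## 4 Concluding Remarks

A critical stochastic Riccati equation can have a root of exponential multiplicity, and this multiplicity has no effect on the asymptotic cost of solving it. The solution is part of a staircase form of polynomial size, and that form is always a simple root. The argument uses only positive semidefiniteness, so it also removes the regularity assumptions from local quadratic convergence in semidefinite programming.

Three limitations should be kept in mind.

- We give no polynomial bound on the number $s_0$ of initial steps. The gaps between the exponents can be exponentially small, and the algorithm may have to follow the central path until it can see them. In particular, nothing here decides exact semidefinite feasibility in polynomial time.
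- The tests (2.10) certify the residual. They do not tell the algorithm that its current round is the last one.
- The data are taken to be exact, and the polynomial in (1.3) has high degree.

Natural next problems are to shorten the initial phase, and to use the structure of (1.1) and (1.2) to avoid the large dual (2.14).
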